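\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\col}{\operatorname{col}}
\newcommand{\uD}{\underline D}
\newcommand{\oD}{\overline D}

\begin{document}

\title{A Short Proof of Data-Driven Safe Output Regulation for Strict-Feedback Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Wang and Lan designed full-state and output-feedback controllers that safely regulate a strict-feedback linear plant while identifying its coefficients, disturbance model and input delay. This paper gives a shorter, self-contained proof of both closed-loop theorems for the same controllers. As in their work, we assume known parameter bounds, simple eigenvalues, a measured actuator state, and growth and sign conditions on the barrier, with further structural and Lipschitz conditions for output feedback. The proof rests on one scalar error equation and one matrix similarity, and needs no PDE backstepping transformation. Five provisos are made explicit. The samples must be free of aliasing and must contain every mode. Complete identification and convergence are proved when the input is not identically zero, boundedness of all states when the exosystem is bounded, and output-feedback convergence when the barrier has bounded slope. We show that none of the five can be omitted.
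\end{abstract}

\section{Introduction}

\subsection{Safe output regulation}
In output regulation, a plant must follow a reference and reject disturbances produced by an exosystem \cite{FW}. Wang and Krstic \cite{WK} added a safety constraint on the tracking error for hyperbolic PDE-ODE systems with a known model. Zhao, Wang and Lan \cite{ZWL} then treated strict-feedback plants whose coefficients, disturbance model and input delay are unknown. Their Theorems 1 and 2 assert well-posedness, finite-time identification, regulation and safety, under full-state and output feedback respectively. These two theorems are the subject of this paper. The estimators, observer and control laws below are all theirs.

\subsection{Delay compensation}
An input delay can be compensated by feeding back the state one delay ahead \cite{MO,Art}. The analysis in \cite{ZWL} follows the backstepping approach of \cite{KS}: the actuator state is mapped to a target transport equation, and bounds are carried back through the inverse map. We use the predictor directly.

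\subsection{Safety-critical control}
The chain of barrier functions used for constraints of high relative degree comes from nonovershooting control \cite{KB} and exponential control barrier functions \cite{NS}. An exact predictor reduces delayed safety to delay-free safety; see Jankovic \cite{Jan} and Molnar et al.\ \cite[Theorem 3]{MKAO}. Our safety argument is an instance of that idea. Worst-case safe control until identification is complete appears in \cite{WK2}.

\subsection{Identification from data}
In \cite{ZWL}, the free dynamics are found by the companion-matrix, or Krylov, form of dynamic mode decomposition (DMD) \cite{Sch}. The delay and input gain are found by batch least squares \cite{KKK,WD}. We analyze the first step through the Hankel factorization of Ho and Kalman \cite{HK}.

\subsection{Main contributions}
The only earlier proof known to us is that of \cite{ZWL}. It uses thirteen lemmas, three of them quoted from other papers. Ours uses six, all proved here. The tools are classical, and the savings are as follows.
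\begin{enumerate}
\item Safety and convergence in both theorems follow from the scalar equation \eqref{key}. The backstepping transformation of the actuator state, its kernel and regulator equations, its inverse and the target PDE are not needed.
\item The error derivatives are bounded by the interpolation argument of Esclangon and Landau \cite{Lan,Gun}. This replaces the recursive estimates of barrier derivatives in \cite{ZWL,WK}, and needs no uniform bounds on those derivatives.
\item Both DMD steps follow from one similarity, \eqref{sim}. For output data, detectability, which the observer requires anyway, replaces the separate rank condition of \cite{ZWL}.
\item Over each short time step, either closed loop is a single scalar equation for the input. One contraction argument gives well-posedness of both.
\end{enumerate}
The least-squares and observer lemmas are condensed forms of the arguments in \cite{WD,ZWL}. Our statements include five provisos: no aliasing, excitation of every mode, a nonzero input, a bounded exosystem and, for output feedback, a bounded barrier slope. Without any one of them the assertions are false.

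\subsection{Organization}
Sec.~\ref{sec:prob} describes the plant and the objective. Secs.~\ref{sec:full} and \ref{sec:out} prove the full-state and output-feedback theorems. Sec.~\ref{sec:ex} examines the provisos, and Sec.~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm or the norm of $L^2(0,1)$.
\item We write $u[t]=u(\cdot,t)$ and $\mathbb R^+=[0,\infty)$.
\item An input is \emph{regular} if it vanishes for $t<0$, is right-continuous, and is piecewise continuous with finite one-sided limits.
\item $\kappa,\kappa'$ are positive constants that may change between arguments.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}

\subsection{Considered plant}
The plant and the exosystem are
\begin{align}
\dot X&=AX+BU(t-D)+GP_dV_d, & Y&=CX,\label{plant}\\
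\dot V_d&=S_dV_d,\qquad \dot V_r=S_rV_r, & r&=P_rV_r,\label{exo}
\end{align}
with $X=(x_1,\dots,x_n)^\top$ and $V_d\in\mathbb R^{n_d}$. The matrix $A$ has ones on its superdiagonal and zeros above it, $B=(0,\dots,0,b)^\top$ and $C=(1,0,\dots,0)$. The eigenvalues of $S_d$ and $S_r$ lie on the imaginary axis. The reference data $S_r,P_r,V_r$ are known, and $V=\col(V_d,V_r)$.

We set $U(t)=0$ for $t<0$. The actuator state
\begin{equation}
u(x,t)=U(t-D+Dx),\qquad 0\le x\le1,\label{u}
\end{equation}
is the weak solution of $Du_t=u_x$, $u(1,t)=U(t)$, $u[0]=0$. As in \cite{ZWL}, it is measured. A \emph{weak solution} of a closed loop consists of an input $U\in L^2_{\rm loc}$, the profile \eqref{u} and locally absolutely continuous solutions of the ODEs, such that the control law holds for all $t\ge0$. Translation is continuous in $L^2$, so $t\mapsto u[t]$ is then continuous.

The unknown parameter is $\Theta=(\Theta_1,\Theta_2)$, where $\Theta_1=(A,GP_d,S_d)$ and $\Theta_2=(D,b)$.

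\begin{assumption}\label{as:prior}
$\Theta$ lies in a known compact set $\bar\Theta=\bar\Theta_1\times\bar\Theta_2$, where $\bar\Theta_2=[\uD,\oD]\times[\underline b,\overline b]$ and $\uD,\underline b>0$.
\end{assumption}

The estimate $\hat\Theta=(\hat\Theta_1,\hat\Theta_2)$ starts anywhere in $\bar\Theta$ and is constant between updates.

\subsection{Control objective}
The error $e=Y-r$ should tend to zero subject to the constraint $h(e(t),t)\ge0$.

\begin{assumption}\label{as:h}
$h\in C^{n+1}(\mathbb R\times\mathbb R^+)$, the slope $\vartheta=\partial h/\partial e$ never vanishes, and $h(e(t),t)\to0$ implies $e(t)\to0$.
\end{assumption}

Let $\vartheta_0=\pm1$ be the constant sign of $\vartheta$, and fix any recovery time $\bar t>0$.

\begin{definition}\label{def:safe}
A trajectory is \emph{safe} if $h(e(t),t)\ge0$ holds

a) for all $t\ge0$, if it holds on $[0,D]$ and $h(e(D),D)\ne0$;

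b) for all $t\ge D$, if $h(e(D),D)>0$;

c) for all $t\ge\oD+\bar t$, in every case.
\end{definition}

\section{Control Design with Full State Access}\label{sec:full}
In this section the controller has access to $\chi=\col(V,X)$.

\subsection{Nominal safe controller}\label{sec:nom}
\subsubsection{Error derivatives}
Write \eqref{plant}, \eqref{exo} as
\[
\dot\chi=M\chi+NU(t-D),\qquad e=c\chi,
\]
where $N=\col(0,0,B)$, $c=(0,-P_r,C)$ and
\[
M=\begin{pmatrix}S_d&0&0\\0&S_r&0\\GP_d&0&A\end{pmatrix}.
\]
Put $z_j=cM^{j-1}\chi$ and
\[
Z=(z_1,\dots,z_n)^\top=T\chi=T_vV+T_zX.
\]
The rows of $T_z$ are $C,CA,\dots,CA^{n-1}$, so $T_z$ is lower triangular with unit diagonal. Hence $TN=T_zB=B$, and
\begin{equation}
z_j=e^{(j-1)},\qquad \dot z_n=cM^n\chi+bU(t-D).\label{z}
\end{equation}

\subsubsection{Barrier functions and gains}
Let $\mathcal I$ be the set of values of $(Z(D),D)=(T\ee^{DM}\chi(0),D)$ as the parameter ranges over $\bar\Theta$. In Sec.~\ref{sec:out}, $\chi(0)$ also ranges over its compact prior set. In both cases $\mathcal I$ is compact. Let $\underline h$ and $\overline h$ be the minimum and maximum of $h(z_1,t)$ on $\mathcal I$.

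\begin{assumption}\label{as:sign}
Either $\underline h>0$ or $\overline h\le0$.
\end{assumption}

If $\underline h>0$, let $\varsigma\equiv0$. Otherwise fix $\epsilon>0$ and take the smooth function
\[
\varsigma(t)=(\epsilon-\underline h)\exp\big(\bar t^{-2}-(t-\oD-\bar t)^{-2}\big),\quad t<\oD+\bar t,
\]
extended by zero. It satisfies $\varsigma\ge\epsilon-\underline h$ on $[0,\oD]$. With $\mathcal D=\partial_t+\sum_{j<n}z_{j+1}\partial_{z_j}$, define functions of $(Z,t)$ by
\begin{equation}
h_1=h(z_1,t)+\varsigma(t),\qquad h_{i+1}=\mathcal Dh_i+k_ih_i\label{hi}
\end{equation}
for $i\le n$. Then $h_1>0$ on $\mathcal I$. The gains are chosen successively with
\begin{equation}
k_i>0\ \ (i\le n),\qquad k_i\ge\max_{\mathcal I}\frac{-\mathcal Dh_i}{h_i}\ \ (i<n).\label{k}
\end{equation}
Such gains exist, since strict inequalities keep each denominator positive. By \eqref{hi} and \eqref{k},
\begin{equation}
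h_i(Z(D),D)\ge0,\qquad i\le n.\label{init}
\end{equation}
By induction, for $i\le n$ the function $h_i$ depends only on $z_1,\dots,z_i,t$, and $\partial h_i/\partial z_i=\vartheta$.

\subsubsection{Control law}
The function $\phi=-h_{n+1}/\vartheta$ is $C^1$. For a state $\zeta$ and a profile $v\in L^2(0,1)$, set
\begin{align}
p&=\ee^{DM}\zeta+D\int_0^1\ee^{D(1-x)M}Nv(x)\diff x,\label{p}\\
\bar{\mathcal P}(\zeta,v,t;\Theta)&=b^{-1}\phi(Tp,t+D),\notag\\
\mathcal U(\zeta,v,t;\Theta)&=\bar{\mathcal P}(\zeta,v,t;\Theta)-b^{-1}cM^np.\label{nom}
\end{align}
For a candidate $\theta\in\bar\Theta$, these formulas are evaluated with the $M,N,T,D,b$ of $\theta$. Equation \eqref{nom} is the nominal law of \cite{ZWL}: the coefficient recursions there compute the rows $cM^j$, and in their notation $cM^n=b(G_0,K)$ and $h_{n+1}=bf$.

\begin{assumption}\label{as:growth}
There is $\xi_z>0$ such that $|\bar{\mathcal P}(\zeta,v,t;\theta)|\le\xi_z(1+|\zeta|+\|v\|)$ for all $\zeta$, $v$, $t\ge0$ and $\theta\in\bar\Theta$.
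\end{assumption}

This is the growth condition of \cite{ZWL}, which is also applied there to every candidate parameter.

\subsubsection{Result for an arbitrary input}
For a regular input $U$, define the piecewise continuous function
\[
\eta(t)=U(t)-\mathcal U(\chi(t),u[t],t;\Theta).
\]

\begin{lemma}\label{lem:main}
Let Assumptions \ref{as:prior}--\ref{as:growth} and \eqref{k} hold, and let $U$ be regular.

(i) If $\vartheta_0\eta\ge0$ on $\mathbb R^+$, the trajectory is safe.

(ii) If $\eta(t)\to0$ and $\vartheta(e(t),t)\eta(t-D)\to0$, then $e(t)\to0$ and $Z$ is bounded. If in addition $V$ is bounded, so are $X$, $U$ and $u$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\subsection{Extraction of $\Theta_1$ by DMD}
The vector $W=\col(V_d,X)$, of dimension $\tilde n=n_d+n$, obeys
\[
\dot W=\tilde AW+\tilde BU(t-D),\quad
\tilde A=\begin{pmatrix}S_d&0\\GP_d&A\end{pmatrix},
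\]
with $\tilde B=\col(0,B)$. The input term vanishes for $t<D$. Fix a sampling period $0<T_d\le\uD/(2\tilde n-1)$.

\begin{assumption}\label{as:data}
The eigenvalues $\lambda$ of $\tilde A$ are simple and satisfy $T_d|\operatorname{Im}\lambda|<\pi$. Every coordinate of $W(0)$ in an eigenbasis of $\tilde A$ is nonzero.
\end{assumption}

For a measurement $y=\tilde CW$, form the block Hankel matrices and the DMD matrix
\begin{align*}
H_l&=\big(y((i+j+l)T_d)\big)_{i,j=0}^{\tilde n-1},\qquad l=0,1,\\
F&=(H_0^\top H_0)^{-1}H_0^\top H_1.
\end{align*}
Since $H_1$ is $H_0$ shifted by one column, $F$ is the companion matrix used in \cite{ZWL}. Let $Q_c$ have the columns $W(jT_d)$, $0\le j<\tilde n$. The logarithm of a diagonalizable matrix is defined by applying the principal branch to its eigenvalues.

\begin{lemma}\label{lem:dmd}
Let Assumption \ref{as:data} hold, and suppose that $\tilde C$ annihilates no eigenvector of $\tilde A$. Then $H_0$ and $Q_c$ have rank $\tilde n$, and
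\begin{equation}
T_d^{-1}\log F=Q_c^{-1}\tilde AQ_c.\label{sim}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:dmd}.
\end{IEEEproof}

With full state access, $\tilde C=I$ and $Q_c$ is measured. The estimator of \cite{ZWL} assembles a matrix from the eigenvalues of $T_d^{-1}\log F$ and the images under $Q_c$ of its eigenvectors. That matrix is $T_d^{-1}Q_c(\log F)Q_c^{-1}=\tilde A$. Its blocks give $\hat\Theta_1(t)=\Theta_1$ for $t\ge\uD$.

\subsection{Identification of $\Theta_2$}
Let $t_i=iT_a$ with $T_a\ge\uD$. For a fixed integer $\tilde N\ge1$, let $J_i=[\max\{0,t_i-\tilde NT_a\},t_i]$. For $j\ge1$ define
\begin{align*}
q_j(t)&=-\int_0^1\sin(\pi jx)u(x,t)\diff x,\\
f_j(t)&=\pi j\int_0^t\!\int_0^1\cos(\pi jx)u(x,s)\diff x\diff s,\\
q_b(t)&=\int_0^tu(0,s)\diff s,\\
f_b(t)&=x_n(t)-x_n(0)-\int_0^t\tilde aW(s)\diff s,
\end{align*}
where $\tilde a$ is the last row of $\tilde A$, known by time $t_1$. For $i\ge1$, the estimate $\hat\Theta_2(t_i)=(\hat D(t_i),\hat b(t_i))$ is the point $(\ell_D,\ell_b)\in\bar\Theta_2$ nearest to $\hat\Theta_2(t_{i-1})$ that satisfies
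\begin{align}
\int_{J_i}(f_j-\ell_Dq_j)q_j\diff t&=0\quad\text{for all }j\ge1,\label{lsD}\\
\int_{J_i}(f_b-\ell_bq_b)q_b\diff t&=0.\label{lsb}
\end{align}

\begin{lemma}\label{lem:ls}
Let Assumption \ref{as:prior} hold and let $U$ be regular. Each update is well defined, and leaves each coordinate unchanged or makes it exact. Let $t\in[t_{i-1},t_i)$. If $u[t]\ne0$, then $\hat D(t_i)=D$. If $u(0,t)\ne0$, then $\hat\Theta_2(t_i)=\Theta_2$. The claims about $\hat D$ remain true when \eqref{lsb} is omitted.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:ls}.
\end{IEEEproof}

\subsection{Data-driven safe controller}
With $\min\emptyset=\infty$, let
\begin{equation}
t_f=\min\{t_i:u(0,t)\ne0\text{ for some }t\in[0,t_i)\}.\label{tf}
\end{equation}
The controller takes the worst case over the remaining candidates:
\begin{align}
U(t)&=\vartheta_0\max_{\theta\in\mathcal K(t)}\vartheta_0\,\mathcal U(\chi(t),u[t],t;\theta),\label{ua}\\
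\mathcal K(t)&=\begin{cases}\bar\Theta,&0\le t<\uD,\\
\{\hat\Theta_1(\uD)\}\times\bar\Theta_2,&\uD\le t<t_f,\\
\{\hat\Theta(t_f)\},&t\ge t_f.\end{cases}\label{K}
\end{align}
Since $u[t]$ is built from $U$, \eqref{ua} is an equation for $U$. The next lemma solves it in a form that also covers output feedback. Let $\mathcal B$ be the set of states of norm at most one whose $V_r$ component is zero.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:prior}, \ref{as:h} and \ref{as:growth} hold. Let $\mathcal K\subset\bar\Theta$ be nonempty and compact, and let $\zeta,R,\mu$ be continuous on $[s,s']\subset\mathbb R^+$. For each history $U\in L^2(s-D,s)$, the equation
\[
\vartheta_0U(t)=\mu(t)+\max_{\theta\in\mathcal K,\,\omega\in\mathcal B}\vartheta_0\,\mathcal U(\zeta(t)+R(t)\omega,u[t],t;\theta)
\]
has exactly one square-integrable solution on $[s,s']$, and that solution is continuous.
\end{lemma}
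\begin{IEEEproof}
See Appendix \ref{app:step}.
\end{IEEEproof}

\subsection{Result with full state access}
\begin{theorem}\label{th:1}
Under Assumptions \ref{as:prior}--\ref{as:data} and the gain rule \eqref{k}, the closed loop \eqref{plant}, \eqref{exo}, \eqref{ua} satisfies the following.

1) It has exactly one weak solution on $\mathbb R^+$, and $(X,V,u[t])$ is continuous in $t$.

2) The estimate $\hat\Theta$ is bounded. If $U\not\equiv0$, then $t_f<\infty$ and $\hat\Theta(t)=\Theta$ for $t\ge t_f$.

3) If $U\not\equiv0$, then $e(t)\to0$ and $Z$ is bounded. If in addition $V$ is bounded, so are all states and the input.

4) The trajectory is safe in the sense of Definition \ref{def:safe}.
\end{theorem}
\begin{IEEEproof}
1) Cut $\mathbb R^+$ at the multiples of $\uD$ and of $T_a$. Let $s<s'$ be consecutive cuts, and suppose that $U$ is uniquely determined and regular before $s$. The estimators are causal, so Lemmas \ref{lem:dmd} and \ref{lem:ls} apply up to time $s$. Thus on $[s,s')$ the set $\mathcal K(t)$ is a fixed compact subset of $\bar\Theta$, determined by the past. Since $s'-s\le D$, the past input also determines $\chi$ on $[s,s']$. Lemma \ref{lem:step}, with $\zeta=\chi$ and $R=\mu=0$, continues $U$ uniquely to $[s,s')$. A bounded interval contains finitely many cuts, so induction gives a unique global solution, with regular input.

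2) The estimates stay in $\bar\Theta$. If $U\not\equiv0$, then $t_f=t_i$ for some $i$, and by minimality the instant $t$ in \eqref{tf} lies in $[t_{i-1},t_i)$. Apply Lemmas \ref{lem:dmd} and \ref{lem:ls}.

3) By 2), $\eta(t)=0$ for $t\ge t_f$. Apply Lemma \ref{lem:main}(ii).

4) We have $\Theta\in\mathcal K(t)$ at all times, so $\vartheta_0\eta\ge0$ by \eqref{ua}. Apply Lemma \ref{lem:main}(i).
\end{IEEEproof}

\section{Control Design Using Output Data}\label{sec:out}
Now $W$ is observed only through $Y=\tilde CW$, where $\tilde C=(0,C)$. The setting of \cite{ZWL} is as follows.

\begin{assumption}\label{as:out}
The quantities $b,G,P_d,n_d$ are known. Both $A$ and $S_d$ are companion matrices with unknown last row, and $A$ has no nonzero imaginary eigenvalue. The vector $W(0)$ lies in a known compact set. The pair $(\tilde C,\tilde A)$ is detectable.
\end{assumption}

Detectability says exactly that the stabilizing observer gain used in \cite{ZWL} exists. The known quantities are held fixed in $\bar\Theta$.

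\begin{assumption}\label{as:lip}
There is $\xi_e>0$ such that
\begin{multline*}
|\bar{\mathcal P}(\chi,v,t;\Theta)-\bar{\mathcal P}(\hat\chi,v,t;\Theta)|\\
\le\xi_e\big(|V_d-\hat V_d|+|X-\hat X|\big)
\end{multline*}
for all $v$, $t$, $\chi=\col(V_d,V_r,X)$ and $\hat\chi=\col(\hat V_d,V_r,\hat X)$.
\end{assumption}

\subsection{Identification of the unknown dynamics}
Compute the eigenvalues of $T_d^{-1}\log F$ from the samples of $Y$. Assign the nonzero imaginary ones to $S_d$, together with zero if there are fewer than $n_d$ of them. Assign the rest to $A$. The companion matrices with these spectra define $\hat\Theta_1(t)$ for $t\ge\uD$; they are written in diagonalized form in \cite{ZWL}. Update $\hat D$ using \eqref{lsD} alone, and replace \eqref{tf} by
\begin{equation}
t_f=\min\{t_i:u[t]\ne0\text{ for some }t\in[0,t_i)\}.\label{tf2}
\end{equation}

\begin{lemma}\label{lem:id}
Under Assumptions \ref{as:prior}, \ref{as:data} and \ref{as:out}, every regular input gives $\hat\Theta_1(t)=\Theta_1$ for $t\ge\uD$ and $\hat D(t)=D$ for $t\ge t_f$.
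\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:id}.
\end{IEEEproof}

\subsection{Observer and error bound}
Let $(\tau_0,\tau_1,\tau_2,\tau_3)=(0,\uD,t_f,\infty)$, and let $\hat{\mathcal A}(t)$ be $\tilde A$ evaluated at $\hat\Theta_1(t)$. On $[\tau_j,\tau_{j+1})$, the estimate $\hat W=\col(\hat V_d,\hat X)$ obeys
\begin{equation}
\dot{\hat W}=\hat{\mathcal A}\hat W+\tilde BU(t-\hat D(t))+L_j(Y-\tilde C\hat W).\label{obs}
\end{equation}
The gain $L_0$ is arbitrary, and $L_1=L_2$ makes $\tilde A-L_1\tilde C$ Hurwitz.

Take known continuous bounds $m_j(s)\ge\|\ee^{s(\tilde A-L_j\tilde C)}\|$ such that $m_2(s)\to0$. In \cite{ZWL}, the bound $m_0$, needed only on $[0,\uD]$, comes from a maximum over $\bar\Theta_1$, and $m_1=m_2$ comes from the Jordan form. Let $\delta_S$, $\delta_A$ and $\Gamma_{-1}(0)$ be prior bounds on the norms of the initial estimation errors in $S_d$, $A$ and $W$. Define
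\begin{align*}
g_0(t)&=\delta_S|\hat V_d(t)|+\delta_A|\hat X(t)|,\\
g_1(t)&=2b\sup_{s\le t-\uD}|U(s)|,\qquad g_2(t)=0,\\
\Gamma_j(t)&=m_j(t-\tau_j)\Gamma_{j-1}(\tau_j)+\int_{\tau_j}^tm_j(t-s)g_j(s)\diff s,
\end{align*}
and put $\rho=\sqrt2\,\Gamma_j$ on $[\tau_j,\tau_{j+1})$. If $t_f<\infty$, then $\rho(t)\to0$.

\begin{lemma}\label{lem:obs}
Under the hypotheses of Lemma \ref{lem:id}, $|V_d-\hat V_d|+|X-\hat X|\le\rho$ on $\mathbb R^+$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:obs}.
\end{IEEEproof}

\subsection{Safe output-feedback controller}
Split the row $b^{-1}cM^n\ee^{DM}=(K_v,K_x)$ according to $\chi=\col(V,X)$, and let $\Lambda=2\max\{|K_v|,|K_x|,\xi_e\}$. This constant is known at time $t_f$. Put $\hat\chi=\col(\hat V_d,V_r,\hat X)$, and take $\mathcal K(t)$ from \eqref{K}. The controller of \cite{ZWL} is
\begin{equation}
U(t)=\vartheta_0\max_{\theta\in\mathcal K(t),\,\omega\in\mathcal B}\vartheta_0\,\mathcal U(\hat\chi+\rho\omega,u[t],t;\theta)\label{ub1}
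\end{equation}
for $t<t_f$, and
\begin{equation}
U(t)=\mathcal U(\hat\chi,u[t],t;\hat\Theta(t_f))+\vartheta_0\Lambda\rho(t)\label{ub2}
\end{equation}
for $t\ge t_f$.

\subsection{Result with output feedback}
\begin{theorem}\label{th:2}
Under Assumptions \ref{as:prior}--\ref{as:lip} and the gain rule \eqref{k}, the closed loop \eqref{plant}, \eqref{exo}, \eqref{obs}--\eqref{ub2} satisfies the following.

1) It has exactly one weak solution on $\mathbb R^+$, and $(X,V,u[t],\hat W)$ is continuous in $t$.

2) The estimate $\hat\Theta$ is bounded. If $U\not\equiv0$, then $t_f<\infty$ and $\hat\Theta(t)=\Theta$ for $t\ge t_f$.

3) If $U\not\equiv0$ and $\vartheta(e(t),t)$ is bounded, as it is when $h$ has bounded slope, then $e(t)\to0$ and $Z$ is bounded. If in addition $V$ is bounded, so are all states and the input.

4) The trajectory is safe in the sense of Definition \ref{def:safe}.
\end{theorem}
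\begin{IEEEproof}
1) Use the cuts from the proof of Theorem \ref{th:1}. Since $D,\hat D\ge\uD\ge s'-s$, the input before $s$ determines $\chi$, then $\hat\chi$, and then $\rho$ on $[s,s')$. All three extend continuously to $s'$. Apply Lemma \ref{lem:step} with $\zeta=\hat\chi$, taking $(R,\mu)=(\rho,0)$ if $s<t_f$ and $(R,\mu)=(0,\Lambda\rho)$ otherwise. The same induction gives a unique solution, with regular input.

2) If $U\not\equiv0$, right-continuity makes $U$ nonzero on an interval, so $t_f<\infty$. Apply Lemma \ref{lem:id}. In every case the estimates stay in $\bar\Theta$.

3) For $t\ge t_f$, \eqref{nom}, Assumption \ref{as:lip} and Lemma \ref{lem:obs} give
\[
|\mathcal U(\hat\chi,u[t],t;\Theta)-\mathcal U(\chi,u[t],t;\Theta)|\le\Lambda\rho(t).
\]
Hence, by \eqref{ub2},
\begin{equation}
0\le\vartheta_0\eta(t)\le2\Lambda\rho(t),\qquad t\ge t_f.\label{sand}
\end{equation}
Since $\rho\to0$, Lemma \ref{lem:main}(ii) applies. Also $W-\hat W\to0$, so $\hat W$ is bounded whenever $W$ is.

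4) For $t<t_f$ we have $\Theta\in\mathcal K(t)$ and, by Lemma \ref{lem:obs}, $\chi\in\hat\chi+\rho\mathcal B$. Thus $\vartheta_0\eta\ge0$ by \eqref{ub1}. For $t\ge t_f$ the same holds by \eqref{sand}, which used no bound on $\vartheta$. Apply Lemma \ref{lem:main}(i).
\end{IEEEproof}

\section{Role of the Five Provisos}\label{sec:ex}
The version of \cite{ZWL} from which we started leaves the provisos out of its theorem statements. A revised text under the same arXiv number contains all five among its assumptions and lemmas. It also assumes a positive lower bound on $|\vartheta|$ and uniform bounds on the other derivatives of $h$, which we do not use.

\subsection{Provisos implied by the conclusions}
Four provisos hold whenever the unqualified conclusions do, so they exclude no valid case.
\begin{itemize}
\item \emph{Excitation.} If a modal coordinate of $W(0)$ vanishes, then $H_0^\top H_0$ is singular and the estimator is undefined.
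\item \emph{No aliasing.} The principal logarithm returns eigenvalues with $T_d\operatorname{Im}\lambda\in(-\pi,\pi]$. The spectrum of $\tilde A$ is closed under conjugation, so exact recovery forces $T_d|\operatorname{Im}\lambda|<\pi$.
\item \emph{Nonzero input.} If $U\equiv0$, then $t_f=\infty$.
\item \emph{Bounded exosystem.} The vector $V$ is one of the states. Moreover, a plant that tracks a ramp has unbounded $x_1$.
\end{itemize}

The case $U\equiv0$ does occur. Take $n=n_d=k_1=1$ and
\begin{equation}
\dot X=-X+V_d+U(t-D),\quad V_d\equiv1,\quad X(0)=2,\label{ex}
\end{equation}
with $\bar\Theta_1=\{\Theta_1\}$. Let $h=e$, $r=(\cos t+\sin t)/2$ and $\oD-\uD\ge2\pi$. The uncontrolled error $1+\ee^{-t}-r$ is positive, so $\varsigma\equiv0$, and Assumptions \ref{as:prior}--\ref{as:data} hold. A candidate $(D',b')$ gives $\mathcal U=(\cos(t+D')-1)/b'$, whose maximum is zero. Thus \eqref{ua} yields $U\equiv0$, and $e\not\to0$.

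\subsection{The bound on the slope}
The fifth proviso concerns only part 3) of Theorem \ref{th:2}. The proof in \cite{ZWL} uses it too. The following example, built on Perron's oscillating coefficient \cite{Per}, shows that it cannot be dropped.

Take \eqref{ex} under output feedback, with $r=0$, $k_1=1$, singleton prior sets, exact initial estimates and $\Gamma_{-1}(0)=1$. Let $-\delta$ be the largest real part of an eigenvalue of $\tilde A-L_1\tilde C$. Put $h=\alpha(t)e$, where
\[
\ln\alpha(t)=\gamma(t+1)\big(1+\sin\ln(t+1)\big),\quad 2\gamma>(1+\delta)\ee^{\pi}.
\]
Since $\alpha\ge1$ and $\dot\alpha/\alpha$ is bounded, Assumptions \ref{as:prior}--\ref{as:lip} hold, with $\varsigma\equiv0$. By \eqref{chain} below and the proof of Theorem \ref{th:2},
\begin{equation}
\dot h_1+h_1=\alpha\,\eta(t-D)\ge0,\qquad t\ge D.\label{exh}
\end{equation}
If $U\equiv0$, then $e=1+\ee^{-t}$ and the left side is $\alpha+\dot\alpha e$. This is negative whenever $\dot\alpha/\alpha$ attains its minimum $\gamma(1-\sqrt2)<-1$. Hence $U\not\equiv0$.

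The observer is exact, so $\eta=\Lambda\rho\ge\kappa\ee^{-\delta t}$ for $t\ge t_f$. Let $\sigma_j=\ee^{2\pi j+3\pi/2}$. Then $\alpha(\sigma_j-1)=1$, while $\ln\alpha\ge2\gamma\ee^{-\pi}\sigma_j-3\gamma$ on $[\ee^{-\pi}\sigma_j-1,\ee^{-\pi}\sigma_j]$. Integrating \eqref{exh} and keeping only this interval gives, for large $j$,
\[
e(\sigma_j-1)\ge\kappa'\exp\big((2\gamma\ee^{-\pi}-1-\delta)\sigma_j\big)\to\infty.
\]

\section{Conclusion and Future Work}\label{sec:con}
Under the stated assumptions and provisos, both controllers of \cite{ZWL} work for the same reason. Their deviation from the nominal law has a fixed sign, which gives safety, and tends to zero, which gives regulation. Lemma \ref{lem:main} does not depend on how the input is produced, so it applies to other identifiers and observers as well. Noisy samples and an unmeasured actuator state are not covered and remain to be studied.

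\appendices

\section{Proof of Lemma \ref{lem:main}}\label{app:main}
By variation of constants, \eqref{p} with $\zeta=\chi(t)$ and $v=u[t]$ equals $\chi(t+D)$. So \eqref{z} and \eqref{nom} give, for almost every $t\ge D$,
\begin{equation}
e^{(n)}(t)=\phi(Z(t),t)+b\,\eta(t-D).\label{key}
\end{equation}
Along the trajectory, the chain rule and $h_{n+1}=-\vartheta\phi$ then give
\begin{equation}
\begin{aligned}
\dot h_i+k_ih_i&=h_{i+1},\qquad i<n,\\
\dot h_n+k_nh_n&=h_{n+1}+\vartheta e^{(n)}=b\vartheta\,\eta(t-D).
\end{aligned}\label{chain}
\end{equation}

(i) The last right side in \eqref{chain} is nonnegative. By \eqref{init}, successively for $i=n,\dots,1$, the function $\ee^{k_it}h_i$ is nondecreasing and nonnegative on $[D,\infty)$. Thus $h+\varsigma\ge0$ there, which gives c). If $h(e(D),D)>0$, Assumption \ref{as:sign} forces $\underline h>0$ and $\varsigma\equiv0$. This gives b), and b) implies a).

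(ii) If $k>0$ and $\dot y+ky\to0$, then $y\to0$. So \eqref{chain} gives $h_n\to0,\dots,h_1\to0$. Since $\varsigma$ eventually vanishes, Assumption \ref{as:h} yields $e\to0$. In particular, $e$ is bounded.

Take $v=0$ and $\zeta=\col(0,\ee^{-DA}T_z^{-1}Z)$ in Assumption \ref{as:growth}. Then $Tp=Z$, so $\phi$ grows at most linearly in $Z$, uniformly for $t\ge D$. As $\eta$ is bounded, \eqref{key} gives $|\dot Z|\le\kappa(1+|Z|)$ almost everywhere on $[D,\infty)$.

Let $J\subset[D,\infty)$ be any closed interval of length $d=1/(2n\kappa)$, and put $\bar z=\max_J|Z|$. For $0\le j<n$, take the $j$th forward difference of $e$ at the left end of $J$, with step $d/n$. By the mean value theorem it equals $(d/n)^jz_{j+1}(s_j)$ for some $s_j\in J$. Hence
\[
|z_{j+1}(s_j)|\le(2n/d)^j\sup|e|\le\kappa',
\]
with $\kappa'$ independent of $J$. It follows that $|z_{j+1}|\le\kappa'+d\kappa(1+\bar z)$ on $J$. Summing over $j$ gives $\bar z\le n\kappa'+(1+\bar z)/2$, so $\bar z\le2n\kappa'+1$. Thus $Z$ is bounded.

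If $V$ is bounded, so is $X=T_z^{-1}(Z-T_vV)$. Then \eqref{z} and the bound on $\dot Z$ show that $U$, and hence $u$, is bounded.

\section{Proof of Lemma \ref{lem:dmd}}\label{app:dmd}
By Assumption \ref{as:data}, $E=\ee^{T_d\tilde A}$ has distinct eigenvalues and the same eigenvectors as $\tilde A$, and $\log E=T_d\tilde A$. All samples are taken in $[0,D]$, so $W(jT_d)=E^jW(0)$. In an eigenbasis, $Q_c$ is therefore an invertible diagonal matrix times an invertible Vandermonde matrix.

Let $Q_o=\col(\tilde C,\tilde CE,\dots,\tilde CE^{\tilde n-1})$. Its complex kernel is $E$-invariant by the Cayley--Hamilton theorem and contains no eigenvector, so it is zero. Hence $H_0=Q_oQ_c$ has rank $\tilde n$. Finally,
\[
H_1=Q_oEQ_c=H_0\,Q_c^{-1}EQ_c,
\]
so $F=Q_c^{-1}EQ_c$. Taking logarithms gives \eqref{sim}.

\section{Proof of Lemma \ref{lem:ls}}\label{app:ls}
By \eqref{u},
\[
Dq_j(t)=-\int_{t-D}^t\sin\frac{\pi j(s-t+D)}{D}\,U(s)\diff s.
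\]
The sine vanishes at both endpoints, so differentiation gives $D\dot q_j=\dot f_j$. Both functions vanish at $t=0$, so $f_j=Dq_j$. Integrating the last row of \eqref{plant} gives $f_b=bq_b$. Thus \eqref{lsD} and \eqref{lsb} read
\[
(D-\ell_D)\int_{J_i}q_j^2\diff t=0,\qquad(b-\ell_b)\int_{J_i}q_b^2\diff t=0.
\]
Each coordinate is either unconstrained in its prior interval, and then unchanged, or forced to its true value.

If $u[t]\ne0$, some sine coefficient $q_j(t)$ is nonzero. Since $q_j$ is continuous and $t\in J_i$, this forces $\ell_D=D$. If $u(0,t)\ne0$, right-continuity shows that $u[t]\ne0$ and that $q_b$ is not constant on $J_i$. Both coordinates are then forced.

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Write the equation as $U(t)=\Phi(t,u[t])$. The map \eqref{p} is linear and bounded in $(\zeta,v)$, uniformly over $\bar\Theta$, and $\phi$ is $C^1$. So the function being maximized is continuous, and is Lipschitz in $v$ on each ball, uniformly in $(t,\theta,\omega)$. Maxima over a fixed compact set preserve these properties, so $\Phi$ has them too. Assumption \ref{as:growth} gives $|\Phi(t,v)|\le\kappa(1+\|v\|)$.

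Every square-integrable solution is continuous, because $t\mapsto u[t]$ is. Since $\|u[t]\|^2=D^{-1}\int_{t-D}^tU^2$, every solution also satisfies
\[
\|u[t]\|^2\le\|u[s]\|^2+\frac{2\kappa^2}{D}\int_s^t\big(1+\|u[\tau]\|^2\big)\diff\tau.
\]
By Gronwall's inequality, $u[t]$ stays in a ball determined by $\kappa$, $D$, $\|u[s]\|$ and $s'-s$.

Let $\Pi$ be the projection onto this closed ball. The function $\Phi(t,\Pi v)$ obeys the same growth bound, so replacing $\Phi$ by it does not change the set of solutions. We may therefore assume that $\Phi$ has a global Lipschitz constant $\kappa'$ in $v$. For two continuations $U_1,U_2\in C[s,s']$ of the given history,
\[
|\Phi(t,u_1[t])-\Phi(t,u_2[t])|^2\le\frac{\kappa'^2}{D}\int_s^t|U_1-U_2|^2\diff\tau.
\]
If $2\beta D>\kappa'^2$, the map $U\mapsto\Phi(\cdot,u[\cdot])$ is thus a contraction of $C[s,s']$ in the norm $\max_t\ee^{-\beta t}|U(t)|$. Its fixed point is the unique solution.

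\section{Proof of Lemma \ref{lem:id}}\label{app:id}
Suppose that $\tilde A\nu=\lambda\nu$ and $\tilde C\nu=0$ with $\nu\ne0$. Detectability gives $\operatorname{Re}\lambda<0$, so $\lambda$ is not an eigenvalue of $S_d$ and $\nu=\col(0,\nu_x)$. Then $A\nu_x=\lambda\nu_x$ and $C\nu_x=0$. Hence $T_z\nu_x=0$, a contradiction.

By Lemma \ref{lem:dmd}, $T_d^{-1}\log F$ therefore has the spectrum of $\tilde A$, which is the disjoint union of the simple spectra of $S_d$ and $A$. The nonzero imaginary eigenvalues belong to $S_d$ by Assumption \ref{as:out}, and the only other possible eigenvalue of $S_d$ is zero. So the assignment rule is correct. A companion matrix is determined by its characteristic polynomial, which gives $\hat\Theta_1=\Theta_1$. The claim about $\hat D$ follows from Lemma \ref{lem:ls} and the minimality in \eqref{tf2}.

\section{Proof of Lemma \ref{lem:obs}}\label{app:obs}
On $[\tau_j,\tau_{j+1})$, the error $e_o=W-\hat W$ satisfies $\dot e_o=(\tilde A-L_j\tilde C)e_o+\Delta$, where
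\[
\Delta=(\tilde A-\hat{\mathcal A})\hat W+\tilde B\big(U(t-D)-U(t-\hat D)\big).
\]
Before $\uD$, both delayed inputs are zero. By Lemma \ref{lem:id}, the first term vanishes from $\uD$ on and the second from $t_f$ on. Since $D,\hat D\ge\uD$, we get $|\Delta|\le g_j$ in each phase. Variation of constants gives $|e_o|\le\Gamma_j$, successively for $j=0,1,2$. The lemma follows from $|V_d-\hat V_d|+|X-\hat X|\le\sqrt2\,|e_o|$.

\end{document}
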